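\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\|#1\|_2}
\newcommand{\na}[1]{\|#1\|_{\mathcal A}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\D}{\mathcal D}

\begin{document}

\title[Exact exponents of GMIRK]{On the exact dimension-free convergence exponents of the greedy multi-step inertial randomized Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear convergence bound for the greedy multi-step inertial randomized Kaczmarz (GMIRK) method improves with the coherence of the rows. We ask how coherence affects the rate that holds independently of the size and conditioning of the system, and we determine the exponent of this rate exactly. It does not depend on the smallest coherence $\delta_{\min}$, and it is an explicit, strictly decreasing function of the largest coherence $\delta_{\max}$. With the maximal residual rule, inertia lowers the exponent from $0.182\ldots$ to $0.103\ldots$. Moreover, there are systems with $\delta_{\min}$ arbitrarily close to $1$ on which every run of GMIRK is polynomially slower than every run of the greedy randomized Kaczmarz method. We also find the exact exponents of selection rules that reward small angles.
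\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{sys}
Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,
\end{equation}
be a consistent linear system. The Kaczmarz method \cite{Ka} solves \eqref{sys} by projecting onto one equation at a time. Strohmer and Vershynin \cite{SV} proved linear convergence in expectation for randomly drawn equations. The \emph{greedy randomized Kaczmarz} (GRK) method of Bai and Wu \cite{BW} draws only among equations with large residuals.

Single projections make little progress between nearly parallel hyperplanes. The two-subspace method \cite{NW} and the multi-step inertial method \cite{HWD} were designed for such \emph{coherent} systems. Su, Han, Zeng and Xie \cite{SHZX} combined the latter with the greedy criterion to obtain GMIRK; see also the oblique projection methods of \cite{WLBL}. They showed that GMIRK projects onto the intersection of the last two selected hyperplanes. They also proved that, along every run, each step after the first multiplies the squared error by at most
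\begin{equation}\label{lin}
1-\frac{\sigma_{\min}^2(A)}{(1-\delta_{\min}^2)\|A\|_F^2},
\end{equation}
where $\delta_{\min}$ is the smallest absolute cosine between two rows. Their bound is better than the corresponding one for GRK, and the advantage grows with $\delta_{\min}$.

For an ill-conditioned system, however, \eqref{lin} says little about the first many iterations. This suggests a question: \emph{what does GMIRK guarantee independently of $m$, $n$ and $\sigma_{\min}(A)$, and do inertia and coherence still help?}

Without inertia, the question belongs to approximation theory. The Kaczmarz method with the maximal residual rule is matching pursuit, with the normalized rows as dictionary. For an initial error in their symmetric convex hull, DeVore and Temlyakov \cite{DT} proved the rate $k^{-1/6}$, and Temlyakov \cite{Te} treated approximate selection. Sil'nichenko \cite{Si} improved the exponent to $0.182\ldots$. After the lower bounds in \cite{LT,Li}, Klusowski and Siegel \cite{KS} showed that this exponent is sharp. Projecting onto \emph{all} previously selected hyperplanes gives the exponent $1/2$ \cite{DT}, so one might expect GMIRK to lie in between. Sublinear bounds on the residual of the random and cyclic methods appear in \cite{DD,YD}. We know of no published dimension-free rate for GMIRK.

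In this paper, we find the exact exponents in terms of the decreasing function $\alpha$ of Lemma \ref{scalar}, for which $\alpha(1)=0.182\ldots$. Suppose that the selected residual is at least $t$ times the largest one. On systems with $\delta_{\max}\le\delta$, the exponent of the inertial iteration is $\alpha((1+\delta)/t)$. On systems with $\delta_{\min}\ge\delta$, it is $\alpha(2/t)$ for every $\delta<1$. Thus coherence is harmful in this regime. Whatever probabilities are used in GMIRK, its exponent is at most $0.103\ldots$, whereas every run of GRK attains $0.138\ldots$.

Our upper bound adapts Sil'nichenko's argument. The main work lies in the lower bounds. As in \cite{LT,Li,KS}, we design a slow trajectory together with the rows that produce it. We obtain it from a positive definite function, and then make the two-row iteration follow it exactly under the prescribed constraints on the angles.

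\subsection{Notations and preliminaries}
We write $u_i=a_i/\nm{a_i}$ for the normalized rows of $A$. As in \cite{SHZX}, no two rows are parallel. Put
\[
\delta_{\min}=\min_{i\ne j}|\inn{u_i,u_j}|,\qquad \delta_{\max}=\max_{i\ne j}|\inn{u_i,u_j}|.
\]
Let $x^\star$ be the solution nearest to $x^{(0)}$. Let $e^{(k)}=x^{(k)}-x^\star\in\operatorname{Range}(A^\top)$, and let $R_k=\max_i|\inn{u_i,e^{(k)}}|$. We call $\inn{u_i,e}$ the \emph{residual} of row $i$ at $e$. The initial error is measured in the norm
\[
\na{e}=\min\Big\{\sum_i|\lambda_i| : e=\sum_i\lambda_iu_i\Big\}.
\]
It satisfies $\nm{e}\le\na{e}$ and $|\inn{e,e^{(k)}}|\le\na{e}R_k$. The Euclidean norm alone admits no dimension-free rate, as $A=I$ shows.

\begin{definition}
Let $W(k)$ be the supremum of $\nm{e^{(k)}}/\na{e^{(0)}}$ over all systems in a given class, all initial points and all runs of a method. The method \emph{has exponent $\alpha$} on this class if $W(k)\le Ck^{-\alpha}$ for all $k\ge1$ and $W(k)\ge k^{-\alpha-o(1)}$.
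\end{definition}

\subsection{Organization}
Section 2 states the results and proves first the upper and then the lower bounds. Section 3 lists numerical values of the exponents. Section 4 contains concluding remarks.

\section{The greedy inertial iteration and its exponents}

\medskip\noindent\textbf{Algorithm 1} (parameters $t\in(0,1]$ and $p\in[0,1]$). For $k=0,1,\ldots$, as long as $R_k>0$:
\begin{enumerate}
\item Give row $i$ the \emph{score} $|\inn{u_i,e^{(k)}}|\,(1-\inn{u_i,u_{i_{k-1}}}^2)^{-p/2}$. Row $i_{k-1}$ has score $0$, and the second factor is omitted for $k=0$.
\item Select any row $i_k$ whose score is at least $t$ times the largest score.
\item Project $x^{(k)}$ onto the intersection of the hyperplanes $i_k$ and $i_{k-1}$ (onto hyperplane $i_0$ for $k=0$).
\end{enumerate}

\begin{remark}\label{gm}
GMIRK uses Step 3, with $i_k$ drawn from any distribution on
\begin{equation}\label{Ik}
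\mathcal I_k=\Big\{i:\ \inn{u_i,e^{(k)}}^2\ge\tfrac12\big(R_k^2+\nm{Ae^{(k)}}^2/\Gamma_k\big)\Big\}.
\end{equation}
Here $\Gamma_k$ is $\|A\|_F^2$ minus the $\min\{k,2\}$ smallest squared row norms. The set $\mathcal I_k$ contains every row of maximal residual \cite{SHZX}. Each run of GMIRK is thus a run of Algorithm 1 with $p=0$ and $t=1/\sqrt2$. GRK uses \eqref{Ik} with $\Gamma_k=\|A\|_F^2$ and projects onto hyperplane $i_k$ only. The choice $p=t=1$ selects the row that decreases the error most.
\end{remark}

\begin{lemma}\label{scalar}
For $\Lambda\ge1$ there is a unique $\beta\in(0,6/5)$ with
\begin{equation}\label{root}
\Lambda\beta\,(z^{-1-\beta}+z-1)=1,\qquad\text{where } z=(1+\beta)^{1/(2+\beta)}.
\end{equation}
The function $\alpha(\Lambda):=\beta/(4+2\beta)$ is continuous and strictly decreasing, and tends to $0$ as $\Lambda\to\infty$. The number $\mu:=\Lambda\beta$ satisfies $1\le\mu<z$.
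\end{lemma}

\begin{proof}
The point $z$ minimizes $x^{-1-\beta}+x-1$ over $x\ge1$. Comparison with $x=1$ gives $\mu\ge1$. From $\log x\le(x^2-1)/(2x)$ for $x\ge1$ we get
\begin{equation}\label{logz}
\log z\le\frac{\beta}{2(1+\beta)}.
\end{equation}
Hence $\beta(z^{-1-\beta}+z-1)$ has derivative $z^{-1-\beta}(1-\beta\log z)+z-1>0$ on $(0,6/5]$. It increases from $0$ to $1.03\ldots$, which proves the claims on $\beta$ and $\alpha$. Finally $z>\beta$, since $z\ge2^{5/16}>6/5$ when $\beta\ge1$. Thus $z/\mu=z^{-\beta}+z(z-1)\ge1+(z-\beta)(z-1)>1$.
\end{proof}

\begin{theorem}\label{Tmax}
Let $0<\delta<1$. On the systems with $\delta_{\max}\le\delta$, Algorithm 1 has exponent
\[
\alpha\Big(\frac{1+\delta}{t\,(1-\delta^2)^{p/2}}\Big).
\]
\end{theorem}

\begin{theorem}\label{Tmin}
Let $0\le\delta<1$. On the systems with $\delta_{\min}\ge\delta$, Algorithm 1 with $p=0$ has exponent $\alpha(2/t)$.
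\end{theorem}

\begin{theorem}\label{Tg}
Let $0\le\delta<1$.
\begin{enumerate}
\item[(i)] GMIRK, with arbitrary choices in $\mathcal I_k$, has exponent $\alpha(2\sqrt2)$ on the systems with $\delta_{\min}\ge\delta$. For $\delta>0$, it has exponent $\alpha(\sqrt2(1+\delta))$ on those with $\delta_{\max}\le\delta$.
\item[(ii)] For every $\varepsilon>0$ and all large $k$, there are a system with $\delta_{\min}\ge\delta$ and an initial point with $\na{e^{(0)}}=1$ such that \emph{every} run of GMIRK has $\nm{e^{(k)}}\ge k^{-\alpha(2)-\varepsilon}$.
\item[(iii)] On every system, every run of GRK has $\nm{e^{(k)}}\le Ck^{-\alpha(\sqrt2)}\na{e^{(0)}}$, with an absolute constant $C$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (ii) and (iii) separate the two methods on the same system, because $\alpha(2)<\alpha(\sqrt2)$. Part (ii) is sharp: a row of maximal residual is always available, and choosing it gives the exponent $\alpha(2)$. Rewarding small angles is no remedy. For any $p>0$, letting $\delta\to1$ in Theorem \ref{Tmax} shows that Algorithm 1 has no polynomial rate valid for all systems. These statements are consistent with \eqref{lin}, since the slow systems depend on $k$.
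\end{remark}

\subsection{Convergence analysis}

All upper bounds follow from one lemma. Write $d_k=e^{(k)}-e^{(k+1)}$.

\begin{lemma}\label{upper}
Let $\Lambda\ge1$. Suppose that $e^{(k)}\in\operatorname{Range}(A^\top)$ and
\[
d_k\perp e^{(k+1)},\qquad \nm{d_k}\ge tR_k,\qquad R_k\na{d_k}\le\Lambda\nm{d_k}^2
\]
for all $k$. Then $\nm{e^{(k)}}\le C(\Lambda,t)\,k^{-\alpha(\Lambda)}\na{e^{(0)}}$.
\end{lemma}

\begin{proof}
Assume $\na{e^{(0)}}=1$, and put $E_k=\nm{e^{(k)}}^2$. Since $E_k-E_{k+1}\ge t^2R_k^2$, we have $R_k\to0$, and hence $E_k\to0$. Define $B_0=1$ and $B_{k+1}=B_k+\Lambda(E_k-E_{k+1})/R_k$ while $R_k>0$. Then $\na{e^{(j)}}\le B_j$, and $\na{e^{(j)}-e^{(l)}}\le B_l-B_j$ for $j\le l$.

Let $R(x)=R_k$ on $[B_k,B_{k+1})$ and $R(x)=0$ for $x\ge\sup_kB_k$. The function $E(x)=\Lambda^{-1}\int_x^\infty R$ satisfies $E(B_k)=E_k$. We claim that
\begin{equation}\label{key}
E(x)\le xR(zx)+(z-1)xR(x),\qquad x\ge1.
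\end{equation}
Let $x\in[B_j,B_{j+1})$ and $zx\in[B_l,B_{l+1})$. If $l=j$, then $E(x)\le E_j\le B_jR_j\le xR(zx)$. If $l>j$, then
\[
E_{j+1}=\inn{e^{(j)},e^{(l)}}+\inn{e^{(j)},e^{(j+1)}-e^{(l)}}\le B_jR_l+R_j(B_l-B_{j+1}).
\]
Adding $E(x)-E_{j+1}\le R_j(B_{j+1}-x)$ gives \eqref{key}. When $zx\ge\sup_kB_k$, let $l\to\infty$ or take the terminal index.

Multiply \eqref{key} by $\beta x^{\beta-1}$ and integrate over $[1,T]$. With $J(T)=\int_1^Tx^\beta R(x)\,dx$, integration by parts gives
\[
T^\beta E(T)-E(1)+\Lambda^{-1}J(T)\le\beta z^{-1-\beta}J(zT)+\beta(z-1)J(T).
\]
By \eqref{root} and $E(1)\le1$,
\[
T^\beta E(T)\le1+\beta z^{-1-\beta}\big(J(zT)-J(T)\big)\le1+\frac\mu z\,T^\beta E(T).
\]
As $\mu<z$, we obtain $E_k\le CB_k^{-\beta}$, and so $R_k\ge E_k/B_k\ge cE_k^{1+1/\beta}$. With $s=1+2/\beta$, it follows that $E_{k+1}\le E_k(1-c'E_k^s)$. Hence $E_{k+1}^{-s}\ge E_k^{-s}+sc'$, and $E_k\le(sc'k)^{-1/s}$.
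\end{proof}

For Algorithm 1, let $r=\inn{u_{i_k},e^{(k)}}$ and $c=\inn{u_{i_k},u_{i_{k-1}}}$, with $c=0$ for $k=0$. Then
\[
d_k=\frac{r}{1-c^2}\,(u_{i_k}-c\,u_{i_{k-1}}),\qquad \nm{d_k}^2=\frac{r^2}{1-c^2},\qquad \na{d_k}\le\frac{1+|c|}{|r|}\nm{d_k}^2.
\]
The selection rule gives $|r|\ge t(1-c^2)^{p/2}R_k$. So Lemma \ref{upper} yields the upper bounds in Theorems \ref{Tmax}, \ref{Tmin} and \ref{Tg}(i). For GRK we have $d_k=ru_{i_k}$ with $|r|\ge R_k/\sqrt2$, which proves Theorem \ref{Tg}(iii).

\subsection{A slowly converging path}

We next construct a path that nearly attains equality in \eqref{key}.

\begin{lemma}\label{path}
Let $1<\Lambda<\Lambda'$ and $\theta>0$, and let $\beta$ be given by \eqref{root}. There are $h,c,C>0$ such that, for every $N$, there are vectors $f_0,\ldots,f_N$ with the following properties. Put
\[
r_l=N^{-2}e^{-(1+\beta)lh},\qquad \Delta_j=f_j-f_{j+1},\qquad \varphi_{j,l}=\inn{\Delta_j,f_l}/\nm{\Delta_j}^2.
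\]
\begin{enumerate}
\item[(a)] $\nm{f_l}^2=e^{-\beta lh}$ and $|\inn{f_0,f_l}|\le CN^2r_l$. The Gram matrix of the vectors $f_l/\nm{f_l}$ is at least $cI$.
\item[(b)] $\varphi_{j,j+1}=0$, $\varphi_{j,j}=1$, and $r_j|\varphi_{j,l}|\le\Lambda'r_l$ for all $j,l$.
\item[(c)] $|\varphi_{l+1,l}-1|\le\theta$ and $r_{l-2}|\varphi_{l-2,l}|\le\theta r_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\gamma=1+\beta/2$. Define $\psi(x)=1-\mu(x-1)$ on $[1,z]$ and $\psi(x)=\mu x^{-1-\beta}$ for $x\ge z$. By \eqref{root}, $\psi$ is continuously differentiable. Let $\rho_0(\tau)=e^{\beta|\tau|/2}\psi(e^{|\tau|})$, and write $\D\rho=\beta\rho/2-\rho'$.

\emph{Step 1: a derivative bound.} Let $x=e^{|\tau|}$. For $\tau>0$ we have $e^{-\gamma\tau}\D\rho_0=-\psi'(x)\in(0,\mu]$. For $\tau<0$ we have $e^{-\gamma\tau}\D\rho_0=x^{1+\beta}(\beta\psi+x\psi')$. This equals $-\mu$ for $x\ge z$. On $[1,z]$ it is negative and decreasing, because $\mu>\beta$. Therefore
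\begin{equation}\label{Drho}
0\le\operatorname{sgn}(\tau)\,\D\rho_0(\tau)\le\mu e^{\gamma\tau}.
\end{equation}

\emph{Step 2: positive definiteness.} Let $\tau_*=\log z$. Computing $\gamma^2\rho_0-\rho_0''$ as a distribution, with $\rho_0'(0+)=\beta/2-\mu$, gives the Fourier transform
\begin{equation}\label{four}
(\gamma^2+\omega^2)\widehat{\rho_0}(\omega)=2\mu-\beta+2(1+\mu)(1+\beta)\int_0^{\tau_*}e^{\beta\tau/2}\cos(\omega\tau)\,d\tau.
\end{equation}
By \eqref{logz}, $\beta\tau_*/2<0.17$, so the mean of $e^{\beta\tau/2}-1$ on $[0,\tau_*]$ is below $0.1$. Since $\sin x/x\ge-1/4$, the integral is at least $-0.35\tau_*$. Using \eqref{logz} again, the right side of \eqref{four} is at least $\mu-0.35(1+\mu)\beta\ge0.16\mu$. It tends to $2\mu-\beta$ as $|\omega|\to\infty$.

\emph{Step 3: the slope at zero.} Consider
\[
\rho(\tau)=(1+a)\rho_0(\tau)-ae^{-\nu|\tau|},\qquad a_\nu=\frac{\mu-\beta}{\nu+\beta/2-\mu}.
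\]
For $a=a_\nu$ we have $\rho'(0+)=-\beta/2$, so $\D\rho(0+)=\beta$ and $\D\rho(0-)=0$. As $\nu\to\infty$, we have $a_\nu\to0$ and $2a_\nu\nu\to2\mu-2\beta<2\mu-\beta$. The subtracted term has transform $2a\nu/(\nu^2+\omega^2)\le\min\{2a/\nu,\,2a\nu/\omega^2\}$. We can therefore fix $\nu>\gamma$ so large that, for all $a$ near $a_\nu$,
\[
\widehat\rho(\omega)\ge\frac{c_0}{1+\omega^2},\qquad (1+a)\Lambda\le\frac{\Lambda+\Lambda'}2,\qquad 0<a(\nu+\beta/2)<\mu,
\]
with some $c_0>0$. The function $a\,\D e^{-\nu|\tau|}$ also satisfies \eqref{Drho}. Thus $\D\rho$ is a difference of two terms of the same sign, and $|\D\rho(\tau)|\le(1+a)\mu e^{\gamma\tau}$.

\emph{Step 4: sampling.} For small $h$, choose $a$ so that $\rho(h)=e^{-\beta h/2}$. Then $a\to a_\nu$ as $h\to0$. The function $\rho-\frac{c_0}2e^{-|\tau|}$ is positive definite, and the matrix $(e^{-h|j-l|})_{j,l}$ is at least $\tanh(h/2)I$. Hence there are vectors with
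\[
\inn{f_j,f_l}=e^{-\beta(j+l)h/2}\rho((j-l)h).
\]
They satisfy (a), because $\rho(\tau)=O(e^{-\gamma|\tau|})$. The choice of $a$ gives $\Delta_j\perp f_{j+1}$, so $\varphi_{j,j+1}=0$, $\varphi_{j,j}=1$ and $\nm{\Delta_j}^2=\nm{f_j}^2-\nm{f_{j+1}}^2$. Cauchy's mean value theorem, applied to $e^{-\beta\tau/2}\rho(\tau)$ and $e^{-\beta\tau}$, gives
\[
\varphi_{j,l}=\beta^{-1}e^{\beta\xi/2}\D\rho(\xi)\quad\text{for some }\xi\in\big((j-l)h,(j-l+1)h\big).
\]
So $r_j|\varphi_{j,l}|\le(1+a)\Lambda e^{(1+\beta)h}r_l$, which proves (b) for small $h$. The one-sided limits of $\D\rho$ at $0$ give (c).
\end{proof}

For a given large $k$, take $N=\lceil\log k/((2+\beta)h)\rceil$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$, uniformly in all indices. We have
\begin{equation}\label{size}
r_j/\nm{\Delta_j}=O(N^{-2}),\qquad \nm{f_N}^2/r_N^2\ge N^4k,\qquad \nm{f_N}\ge ck^{-\alpha(\Lambda)}.
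\end{equation}
Each construction appends one point $f_{N+1}$, with $r_{N+1}:=r_N$, such that $\varphi_{N,l}=\inn{f_N,f_l}/\nm{f_N}^2$ for $l\le N$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{last}
r_N|\varphi_{N,l}|\le r_l\qquad(l\le N),
\end{equation}
and (b) and (c) remain valid. We use two further devices.

\emph{Side vectors.} We may adjoin $O(N)$ orthonormal vectors whose inner products with each nonzero $f_l$ are arbitrary prescribed numbers of size $O(r_l)$. Indeed, after normalizing the $f_l$, the off-diagonal block of the joint Gram matrix has Frobenius norm $O(N^{-3/2})$, so this matrix is positive definite by (a). We call the span of the $f_l$ and the side vectors the \emph{core}.

\emph{Splitting.} To split a nonzero core vector $x$ into $M$ parts, add $M-1$ new orthogonal coordinates. In their span with $x$, choose orthonormal $g_1,\ldots,g_M$ such that $x=\nm{x}M^{-1/2}\sum_ig_i$. For every $y$ orthogonal to these new coordinates,
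\begin{equation}\label{split}
\inn{g_i,y}=\frac{\inn{x,y}}{\nm{x}\sqrt M}.
\end{equation}

In both constructions $b=0$ and $x^{(0)}\in\operatorname{Range}(A^\top)$, so the iterates are the errors. We shall arrange that
\begin{equation}\label{goal}
\na{e^{(0)}}=O(N^3),\qquad \nm{e^{(k)}}\ge c\nm{f_N}.
\end{equation}
By \eqref{size}, this gives $W(k)\ge ck^{-\alpha(\Lambda)}(\log k)^{-3}$. It then remains only to let $\Lambda$ increase to the value stated in the theorem.

\subsection{Systems with bounded $\delta_{\max}$}

\begin{proof}[Proof of the lower bound in Theorem \ref{Tmax}]
Put $w=(1-\delta^2)^{-p/2}$. Apply Lemma \ref{path} with $\Lambda'<(1+\delta)w/t$ and $\theta=\delta$, and set $f_{N+1}=0$.

\emph{The rows.} Take side vectors $v_0,\ldots,v_N$ with
\[
\inn{v_j,f_l}=\begin{cases}wr_j,&j\in\{l,l+1\},\\ r_j\varphi_{j,l}/(1+\delta),&\text{otherwise}.\end{cases}
\]
Then $D_j:=\Delta_j-wr_jv_j$ is orthogonal to $v_j$, $f_{j+1}$ and $v_{j+1}$. Split $D_j$ into $M_j=\lceil(1-\delta^2)\nm{D_j}^2/r_j^2\rceil\ge cN^4$ parts, so that
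\[
D_j=\frac{\tilde r_j}{\sqrt{1-\delta^2}}\sum_{i=1}^{M_j}g_{j,i},\qquad \tilde r_j=(1+o(1))r_j.
\]
The rows of \emph{group} $j$ are the unit vectors
\[
y_{j,0}=v_j,\qquad y_{j,i}=-\delta y_{j,i-1}+\sqrt{1-\delta^2}\,g_{j,i}\quad(1\le i\le M_j).
\]
We also split $f_0$ into $N^6$ parts and include them as \emph{source rows}. Then $e^{(0)}:=f_0$ has $\na{e^{(0)}}\le N^3$. Within a group, the absolute cosines are $\delta^{|i-i'|}$. All other cosines between distinct rows are $o(1)$ by \eqref{split}. Hence $\delta_{\max}\le\delta$.

\emph{The run.} In round $l=0,\ldots,N$, select $y_{l,0},\ldots,y_{l,M_l}$ in this order, starting at $f_l$. Since $v_l$ is orthogonal to group $l-1$, the first step leads to $f_{l+1}+D_l$. The step with $y_{l,i}$ removes the $g_{l,i}$ component. So the round ends at $f_{l+1}$. Every selected row has score $(1+o(1))wr_l$. We must bound the other scores.

By \eqref{split}, (b) and \eqref{size}, we have $\sqrt{1-\delta^2}\inn{g_{j,i},f_l}=r_j\varphi_{j,l}+o(r_l)$. Solving the recursion for $y_{j,i}$ gives
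\[
\inn{y_{j,i},f_l}=\xi+(-\delta)^i\big(\inn{v_j,f_l}-\xi\big)+o(r_l),\qquad \xi=\frac{r_j\varphi_{j,l}}{1+\delta}.
\]
For $j\notin\{l,l+1\}$, the modulus is at most $\Lambda'r_l/(1+\delta)+o(r_l)$. For $j\in\{l,l+1\}$, we have $0\le\xi\le wr_j$ by (c), so the modulus is at most $wr_j+o(r_l)$. For $j=l$ and $i\ge1$, it is at most $\big(\delta w+\frac{1-\delta}{1+\delta}+o(1)\big)r_l$, and this coefficient is strictly less than $w$.

After the first step of round $l$, the core projection of the iterate is $\lambda f_l+(1-\lambda)f_{l+1}-\lambda wr_lv_l$ with $\lambda\in[0,1]$. Throughout the round, the rows of the groups $j\ne l$ therefore have residuals of modulus at most $(\vartheta+o(1))wr_l$, where
\[
\vartheta=\max\Big\{e^{-h},\frac{\Lambda'}{(1+\delta)w}\Big\}<\frac1t.
\]
The source rows have residuals $o(r_l)$ by (a). The same bounds hold for the scores, because the cosines with the previous row are $o(1)$. The only exception is group $l-1$ at the first step of the round, and then its residuals vanish.

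Finally, when $y_{l,i}$ with $i\ge1$ is selected, the earlier rows of group $l$ have residual zero. The row $y_{l,i+s}$ has residual $\tilde r_l\sum_{q=0}^s(-\delta)^q\in(0,\tilde r_l]$, and absolute cosine at most $\delta$ with the previous row. So the selected row has the largest score in its group.

The run is thus admissible. By \eqref{size}, $M_N\ge2k$, so $\nm{e^{(k)}}^2\ge\nm{D_N}^2/2$. This proves \eqref{goal}.
\end{proof}

For $p=0$ and $t=1/\sqrt2$, every selected residual above is strictly larger than the maximal one divided by $\sqrt2$. Append a row of very large norm in a new coordinate. This makes the last term in \eqref{Ik} negligible, so the run is a run of GMIRK. This proves the statement on $\delta_{\max}$ in Theorem \ref{Tg}(i).

\subsection{Highly coherent systems}

If all rows are nearly parallel, a step shifts almost all residuals by a common amount. We therefore pair each long step with a short one that first brings this common part to zero.

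\begin{proof}[Proof of the lower bound in Theorem \ref{Tmin}]
Fix $\sigma\in(1/2,1/t)$ and $\delta_0\in(\max\{\delta,0.9\},1)$. Put
\[
\kappa=\frac{\delta_0}{1+\delta_0}<\frac12,\qquad \chi=\frac{\kappa}{2-\kappa}\in(0.3,1/3).
\]
Apply Lemma \ref{path} with $\Lambda'=2\sigma$ and $\theta<1-2\kappa$. Let $\vartheta=\max\{\sigma,2\kappa+\theta\}<1/t$ and $V=\sigma r_N$. Fix $\vartheta_H\in\{0,\vartheta\}$; this choice matters only for Theorem \ref{Tg}.

Set $f_{N+1}=\frac12(f_N+\nm{f_N}q)$, where $q$ is a new unit vector orthogonal to $f_0,\ldots,f_N$. The normalized Gram matrix remains uniformly positive definite. Moreover $\varphi_{N,N+1}=0$, and $\varphi_{j,N+1}=\varphi_{j,N}/2$ for $j<N$.

\emph{Step 1: the base vectors.} Take side vectors $v$ and $v_j$ for $j\in\{-1,0,\ldots,N,S,H\}$, where $S$ and $H$ are two extra labels. Put
\[
y_j=\sqrt{\delta_0}\,v+\sqrt{1-\delta_0}\,v_j,\qquad \off(e)=\sqrt{\delta_0}\inn{v,e},\qquad \val(y,e)=\inn{y,e}-\off(e).
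\]
Each residual is the sum of the \emph{offset} and a \emph{value}. We prescribe the inner products of the side vectors with the $f_l$ by
\begin{gather*}
\off(f_l)=2\kappa r_l,\qquad \inn{y_l,f_l}=r_l,\qquad \val(y_H,f_l)=\vartheta_Hr_l\qquad(l\le N),\\
\off(f_{N+1})=\chi V,\qquad \inn{y_j,f_l}=0\quad(j\in\{l-2,l-1\}),\\
\val(y_j,f_l)=-\tfrac12r_j\varphi_{j,l}\quad(j\ge0,\ j\notin\{l-2,l-1,l\}).
\end{gather*}
All remaining values at the $f_l$ are set to zero.

\emph{Step 2: two steps from $f_j$ to $f_{j+1}$.} For $0\le j\le N$, let $P_j=(y_j-\delta_0y_{j-1})/(1-\delta_0^2)$ and $K=\nm{P_j}^2=1/(1-\delta_0^2)$. Let $\zeta_j=O(r_j^2/\nm{\Delta_j}^2)$ be the small root of
\[
\zeta_j(1-\zeta_j)=\frac{2Kr_j^2}{\nm{\Delta_j}^2-Kr_j^2}.
\]
Define
\[
T_j=(2-\zeta_j)r_jP_j+\zeta_j\Delta_j=2r_jP_j+o(r_j),\qquad D_j=\Delta_j-T_j.
\]
We have $\inn{y_{j-1},\Delta_j}=0$, $\inn{y_j,\Delta_j}=r_j$ and $\inn{P_j,\Delta_j}=Kr_j$. It follows that $y_{j-1}$, $T_j$, $D_j$ are mutually orthogonal, and that $\inn{y_j,T_j}=2r_j$ and $\inn{y_j,D_j}=-r_j$. Their span equals $\operatorname{span}\{y_{j-1},y_j,\Delta_j\}$, which is orthogonal to $f_{j+1}$.

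Let $y_j'$ be the normalization of $y_j+r_jD_j/\nm{D_j}^2$, a vector orthogonal to $D_j$. Then
\[
\operatorname{span}\{y_{j-1},y_j'\}=\operatorname{span}\{y_{j-1},T_j\},\qquad \operatorname{span}\{y_j',y_j\}=\operatorname{span}\{y_j',D_j\}.
\]
Thus, after row $y_{j-1}$, selecting $y_j'$ and then $y_j$ leads exactly from $f_j$ to $f_j-T_j$ and then to $f_{j+1}$.

\emph{Step 3: the system.} Let $F$ be the component of $f_{N+1}$ orthogonal to all side vectors. Then $\nm{f_{N+1}-F}=O(\sqrt N\,r_N)$. Split $F$ into $M=\lceil(1-\delta_0)\nm{F}^2/V^2\rceil\ge2k$ parts $g_i$. The rows are:
\begin{itemize}
\item $y_{-1},\ldots,y_N$, $y_H$ and $y_0',\ldots,y_N'$;
\item two \emph{source rows}, the normalizations of $y_S\pm N^{-3}f_0$;
\item the \emph{filler rows} $\sqrt{\delta_0}\,v+(-1)^i\sqrt{1-\delta_0}\,g_i$ for $1\le i\le M$.
\end{itemize}
No two rows are parallel, and all cosines are at least $\delta_0-o(1)>\delta$. Start at $e^{(0)}=f_0+2r_0y_{-1}/(1-\delta_0)$. The source rows give $\na{e^{(0)}}=O(N^3)$.

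Suppose that the core projection of $e$ is $\lambda f_l+O(\sqrt N\,r_l)$ with $\lambda\in[0,1]$, and that all $\inn{y_j,e}$ are $O(r_l)$. Since $\inn{P_j,f_l}=O(r_l)$, we have
\[
\inn{D_j,f_l}=(1-\zeta_j)\nm{\Delta_j}^2\varphi_{j,l}+O(r_jr_l).
\]
By (a), (b) and \eqref{size}, the source rows then have value $\val(y_S,e)+o(r_l)$, and
\begin{equation}\label{val}
\val(y_j',e)=\val(y_j,e)+\lambda r_j\varphi_{j,l}+o(r_l).
\end{equation}

\emph{Step 4: the first stage.} Select $y_{-1},y_0',y_0,\ldots,y_N',y_N$ in this order. The first step leads to $f_0$, and by Step 2 the stage ends at $f_{N+1}$. Consider a step that selects $y_l'$ or $y_l$, or the first step with $l=0$. Let $\Omega$ be the current offset. We claim that, up to errors $o(r_l)$,
\begin{equation}\label{stage}
\Omega\ge0,\qquad |\text{selected residual}|\ge\Omega+r_l,\qquad |\text{any other residual}|\le\Omega+\vartheta r_l.
\end{equation}

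At $f_l$, the offset is $2\kappa r_l$ and $y_l'$ has residual $2r_l$. By \eqref{val}, the rows $y_j,y_j'$ with $j\notin\{l-2,l-1,l\}$ have values $\mp r_j\varphi_{j,l}/2$, of modulus at most $\sigma r_l$. The rows with $j\in\{l-2,l-1\}$ have values of modulus at most $(2\kappa+\theta)r_l$, by (c). The row $y_l$ has value $(1-2\kappa)r_l$. By \eqref{split} and \eqref{last}, the filler values have modulus $V|\varphi_{N,l}|+o(r_l)\le\sigma r_l+o(r_l)$. The rows $y_{-1}$ and $y_H$ and the source rows also have values of modulus at most $\vartheta r_l+o(r_l)$.

At $f_l-T_l$, the offset is $o(r_l)$, because $\off(P_l)=\kappa$. The row $y_l$ has residual $-r_l$. The rows $y_l'$, $y_{l-1}$ and $y_{l-1}'$ have residuals $o(r_l)$. All other values have changed by $o(r_l)$.

At $e^{(0)}$, the row $y_{-1}$ has value $(2-2\kappa)r_0$, the offset is positive, and the other values agree with those at $f_0$ up to $o(r_0)$. This proves \eqref{stage}. Since $\vartheta<1/t$, the first stage is admissible.

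\emph{Step 5: the second stage.} At $f_{N+1}$ the offset is $\chi V$, and the filler values are $\pm\tilde V$ with $\tilde V=(1+o(1))V$. At each further step, select an unused filler whose value has the sign of the offset.

The fillers and the $y_j$ have mutual inner products exactly $\delta_0$. Such a step therefore reverses the sign of the offset and maps $|\Omega|$ to $\kappa\tilde V-(1-\kappa)|\Omega|$. This map is a contraction with fixed point $\chi\tilde V$, so $|\Omega|=(\chi+o(1))V$ throughout. Among the fillers and the $y_j$, only the selected row and the previous row change their values. Both values become the negative of the new offset.

In particular, the $g_i$ coordinate of a used filler decreases by an amount between $0$ and twice its initial size. During the first $M/2$ steps, the core projection of the iterate is thus $\lambda f_{N+1}+O(\sqrt N\,r_N)$ with $\lambda\in[0,1]$. Recall that $r_j|\varphi_{j,N+1}|\le V$ and $\varphi_{N-1,N+1}=\varphi_{N,N+1}=0$. By \eqref{val}, every row other than an unused filler has a value of modulus at most $(1/2+o(1))V$.

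So the unused fillers of the correct sign have residuals of modulus $(1+\chi+o(1))V$. Every other residual has modulus at most
\begin{equation}\label{stage2}
\big(\max\{1-\chi,\tfrac12+\chi\}+o(1)\big)V<0.7\,(1+\chi)V.
\end{equation}
The second stage is therefore admissible. After $k\le M/2$ steps, at least half of the $g_i$ coordinates are untouched. Hence $\nm{e^{(k)}}^2\ge\nm{F}^2/2$, which proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of the remaining parts of Theorem \ref{Tg}]
In the last construction, multiply the row $y_H$ by a factor tending to infinity. This changes neither the projections nor the normalized residuals, and $\nm{Ae}^2/\Gamma_k\to\inn{y_H,e}^2$. Only finitely many iterates are involved. So for a large factor, the threshold in \eqref{Ik} is as close as we wish to $\frac12\big(R^2+\inn{y_H,e}^2\big)$, where $R$ is the current maximal residual.

In the second stage, \eqref{stage2} and $0.7<1/\sqrt2$ show that $\mathcal I_k$ consists exactly of the unused fillers of the correct sign. Step 5 applies to any choice among them.

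For (i), take $t=1/\sqrt2$ and $\vartheta_H=0$. In the first stage, $y_H$ has residual $\Omega+o(r_l)$. Since $\vartheta<\sqrt2$,
\[
(\Omega+r_l)^2-\tfrac12\big((\Omega+\vartheta r_l)^2+\Omega^2\big)=(2-\vartheta)\Omega r_l+(1-\vartheta^2/2)r_l^2\ge cr_l^2.
\]
By \eqref{stage}, the planned row either has maximal residual or lies above the threshold. In both cases it belongs to $\mathcal I_k$. Now let $\sigma\to\sqrt2$ and $\Lambda\to2\sqrt2$.

For (ii), take $t=1$ and $\vartheta_H=\vartheta<1$. In the first stage, $y_H$ has residual $\Omega+\vartheta r_l+o(r_l)$. By \eqref{stage}, the planned row has the maximal residual, and the threshold exceeds the square of every other residual by at least $cr_l^2$. Thus $\mathcal I_k$ contains only the planned row. Every run of GMIRK therefore satisfies \eqref{goal}. Take $\Lambda$ close to $2$ and rescale $e^{(0)}$.
\end{proof}

\section{Numerical values}

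The table lists the exponents obtained from \eqref{root}, truncated to three decimals. No simulations are involved. The last column gives the power of $1/\varepsilon$ in the number of iterations needed to reach the error $\varepsilon\na{e^{(0)}}$.

\begin{center}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Method & $\Lambda$ & $\alpha(\Lambda)$ & $1/\alpha(\Lambda)$\\ \hline
Maximal residual rule without inertia \cite{Si,KS} & $1$ & $0.182$ & $5.5$\\ \hline
GRK, guaranteed for every run & $\sqrt2$ & $0.138$ & $7.2$\\ \hline
Algorithm 1, $t=1$, $p=0$, $\delta_{\max}\le1/2$ & $3/2$ & $0.131$ & $7.6$\\ \hline
Algorithm 1, $t=1$, $p=1$, $\delta_{\max}\le1/2$ & $\sqrt3$ & $0.116$ & $8.6$\\ \hline
GMIRK, best rule on $\mathcal I_k$, any $\delta_{\min}$ & $2$ & $0.103$ & $9.7$\\ \hline
GMIRK, worst rule on $\mathcal I_k$, any $\delta_{\min}$ & $2\sqrt2$ & $0.076$ & $13.0$\\ \hline
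\end{tabular}
\end{center}

\section{Concluding remarks}

We determined the dimension-free exponents of the greedy inertial Kaczmarz iteration under either a lower or an upper bound on the coherence. An inertial step removes more error than a single projection. Per unit of squared error removed, however, it can spend up to $1+\delta_{\max}$ times as much of the norm $\na{\cdot}$. This factor decides the exponent, even on the highly coherent systems for which the method was designed.

For the probabilities of \cite{BW}, Theorem \ref{Tg} places the exponent of the expected error of GMIRK between $\alpha(2\sqrt2)$ and $\alpha(2)$. We have not determined its value. It is also open what the exponent is when $\delta_{\min}$ and $\delta_{\max}$ are constrained at the same time.

\end{document}
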